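# Reading the Map: Economical, Imprecisely Tuned Grid Codes with a Tractable Readout Are Asymptotically Geometric

Claude

*Autonomous unpublished manuscript*

**Economy of neurons has been proposed as the reason that grid cell periods form a geometric progression, but the argument assumes that position is decoded from coarse scales to fine. We remove this assumption. We consider systems of polylogarithmically many, independently noisy modules that encode position in $n$ dimensions with resolution $R\to\infty$. Their wave vectors carry independent random errors of relative size $R^{-o(1)}$. The readout is arbitrary, except that it either receives $o(\ln R)$ bits from each module or runs in time polynomial in $\ln R$. In the second case we assume that the learning-with-errors problem is hard. We prove that (i) reliable readout needs $n$ nats of capacity per $e$-fold of scale, on average over windows of $o(\ln R)$ $e$-folds, and modules outside a window cannot supply them; (ii) when neurons are counted as in the winner-take-all model, every nearly minimal code is, to leading order in $\ln R$, close to a geometric progression with ratio $\sqrt[n]{e}$; (iii) if the environment exceeds the largest period by a fixed power of $R$, the readout cannot tell its two halves apart; (iv) if cells can fall silent as Poisson cells do, root-mean-square error cannot decrease exponentially with neuron number. With an unrestricted readout, modules of a single nominal period are just as economical.**

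## Introduction

Why should a map of space be built from a ladder of scales? Grid cells in the entorhinal cortex fire on periodic lattices [1]. They are grouped into modules, and the periods of successive modules grow by a roughly constant factor [2, 3]. Wei, Prentice and Balasubramanian [4] explained this pattern by minimizing the number of neurons needed for a given resolution. For a winner-take-all decoder they obtained a geometric progression with ratio $\sqrt[n]{e}$ in $n$ dimensions. Their calculation, like related work on nested codes [5, 6, 7], starts from a hierarchy: the largest period spans the environment, and each module removes the ambiguity of the next.

A competing account has no hierarchy. Modules of similar periods can act like the registers of a residue number system, distinguishing positions over a range exponentially larger than any period [8, 9]. Spare range can be used to correct errors [10], and randomly chosen periods already give a nearly optimal range [11]. As we will see, such codes need no more neurons than nested ones. Economy alone therefore cannot decide between the two accounts.

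Here we show that economy does decide once the code has to be read with limited resources and its lattices cannot be tuned exactly. We make no assumption about the arrangement of the periods or the order in which modules are consulted. Our main result is that a tractable readout can use a module only near that module's own scale. The hierarchy and the ratio $\sqrt[n]{e}$ both follow.

The methods come from cryptography. Recovering a number from noisy phases at random frequencies is a version of the hidden number problem [12], whose hardness is linked to learning with errors [13, 14]. We use the "lossy" substitution of [15], and our treatment of leading digits parallels [16]. Our communication bound is related to the one for learning parities in [17]. The new step is a sharp accounting, scale by scale, that holds for every arrangement of periods, including those in which other modules reveal most of the position.

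## Results

### Grid codes with imprecise lattices

Let the animal's position $X$ be uniform in $[0,1]^n$, and write $|\cdot|$ for the maximum norm. A readout $\hat X$ has resolution $R$ if $|\hat X-X|\le 1/R$. We put $T=\ln R$ and let $T\to\infty$ with $n$ fixed. Polynomial bounds are expressed through $B=\lceil T^K\rceil$, where $K\ge2$ is any constant.

A *design* has $m\le B$ modules. Module $i$ has a nominal period $\lambda_i=e^{-u_i}$, and we call $u_i\in[-B,B]$ its *level*. The shape and orientation of its lattice are set by a matrix $M_i$ with determinant $\pm1$ and entries at most $B$ in size. Its phase at position $x$ is

$$\theta_i(x)=A_ix+\phi_i \pmod{\mathbb Z^n},\qquad A_i=\lambda_i^{-1}(M_i+\eta G_i).$$

The rows of $A_i$ are the wave vectors. The offsets $\phi_i$ are uniform on the torus, the entries of $G_i$ are uniform on $[-\frac12,\frac12]$, and all are independent of each other and of $X$. The number $\eta\in(0,1]$ measures developmental imprecision. It may tend to zero.

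Given the phases, the modules emit independent responses $Y_i$ with laws $W_i(\cdot\,|\,\theta_i)$. A response is a finite or infinite binary string, and may describe spike counts or the identity of a winning cell. We require only that tuning is not absurdly sharp:

$$\int d_{\rm TV}\big(W_i(\cdot\,|\,\theta),\,W_i(\cdot\,|\,\theta+t)\big)\,d\theta\le B|t|\qquad\text{for all }t. \tag{1}$$

Here $d_{\rm TV}$ is total variation distance. Fields with sharp edges are allowed, and a module may consist of one cell.

The *capacity* $C_i$ of a module is the mutual information, in nats, between a uniform phase and the response. For an interval $J$ of levels, let $C(J)=\sum_{u_i\in J}C_i$. All probabilities include the randomness of $G_i$ and $\phi_i$.

### Two kinds of tractable readout

A *narrowband readout with budget $\beta$* knows the design and has unlimited computing power. It may put any yes-or-no question to any module about that module's own $(A_i,\phi_i,Y_i)$. Questions may be adaptive and may come in any order, but each module answers at most $\beta$ of them. A decoder that asks each module where its nearest peak lies relative to a running estimate is of this kind.

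A *polynomial readout* is a Boolean circuit of size $T^{O(1)}$, which may depend on the design. It has direct access to polynomially many binary digits of every $A_i$, $\phi_i$ and $Y_i$. It can thus include any polynomial-time calibration to the animal's actual lattices.

Both kinds may be randomized. For polynomial readouts we use the standard hardness assumption of lattice cryptography [13].

**Learning with errors (LWE).** Let $\kappa\ge1$ be any constant, and let $q=q(k)$ be a prime with $k\le q\le k^\kappa$. Draw $c$ uniformly from $\mathbb Z_q^k$. Form at most $k^\kappa$ pairs $(p,\langle p,c\rangle+\xi \bmod q)$, each with a fresh uniform $p\in\mathbb Z_q^k$ and a fresh error $\xi$, the nearest integer to a centered Gaussian of variance $k$. The assumption is that, for large $k$, no circuit of size $k^\kappa$ distinguishes these pairs from uniform pairs with advantage $k^{-\kappa}$.

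Now let $w=w(T)\le T$ satisfy $w/\ln(T/\eta)\to\infty$. We call a readout **tractable at width $w$** if either

- **(A)** it is narrowband with $\beta=o(w)$; or
- **(B)** it is polynomial, $w\ge T^\gamma$ for some fixed $\gamma>0$, and the LWE assumption holds.

Every result below is unconditional in case (A).

If $\eta=R^{-o(1)}$, then every narrowband readout with $\beta=o(\ln R)$ is tractable at some width $w=o(T)$. One may take $w=\sqrt{T(\beta+\ln(T/\eta))}$. Under LWE the same formula, with $\beta=0$, works for every polynomial readout. When $w=o(T)$, we enlarge it slightly so that $T/w$ is an integer.

### Each range of scales must supply its own information

**Theorem 1.** *Suppose that the readout is tractable at width $w$. Then, uniformly over windows $J=[v,v+w)\subset[0,T]$,*

$$\Pr\big(|\hat X-X|\le e^{-v-w}\big)\le\frac{C(J)}{nw}+o(1).$$

*In particular, if resolution $R$ is attained with probability tending to one, every such window has $C(J)\ge(1-o(1))\,nw$.*

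The idea is simplest in one dimension. Suppose that we reveal all digits of the position except those in the window. Modules much coarser than the window barely change phase as the hidden digits vary. Finer modules, however, may determine the hidden digits completely.

We replace the frequencies of the finer modules by impostors. With these frequencies, their responses depend essentially only on a short fingerprint of the hidden digits. A tractable readout cannot detect the replacement, so it can do no better with the true frequencies than with the impostors. Only the modules inside the window remain useful (Supplementary Secs. 1–3).

The next theorem shows that the constant $n$ is exact and that the restriction on the readout is needed. Its proof is a conventional random-coding argument, of the kind used for tree codes [18] (Supplementary Sec. 4).

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. Suppose that $\eta\ge1/B$ and that the laws $W_i$ come from a fixed finite list with finite capacities. There is a constant $K_1$ for which the following hold.*

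*(i) Let $0<w_0\le T$. Suppose that $C([v,v+w_0))\ge(1+\varepsilon)nw_0$ whenever $0\le v\le T+K_1(w_0+\ln T)$. Then resolution $R$ is attained with probability $1-O(1/T)$ by a narrowband readout with $\beta=O(w_0+\ln T)$. It is also attained by a circuit of size $e^{O(w_0+\ln T)}$.*

*(ii) Suppose instead that all modules have nominal period $B^{-4}/R$ and that $\sum_iC_i\ge(1+\varepsilon)nT$. Then resolution $R$ is attained with probability $1-O(1/T)$ by a narrowband readout with $\beta=O(T)$.*

Part (ii) places all of its capacity at one scale. The budget $o(\ln R)$ therefore cannot be relaxed to $O(\ln R)$.

### Economy forces the geometric progression

In the winner-take-all model of [4], a module whose fields occupy a fraction $1/b_i$ of the unit cell contains $N_i=d\,b_i$ cells. Here $d$ is the number of fields covering each point. The winner is equally likely to be any of the $d$ active cells, so $C_i=\ln N_i-\ln d=\ln b_i$. Thus

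$$N_i=d\,e^{C_i}. \tag{2}$$

Following [4], we treat $N_i$ as a continuous variable. Formally, a *field module* reports a point drawn uniformly from a convex field of volume $1/b_i$ placed at the true phase, and it is charged according to (2). Let $N=\sum_iN_i$.

**Theorem 3.** *Suppose that (2) holds, and that a readout tractable at a width $w=o(T)$ attains resolution $R$ with probability tending to one. Then*

$$N\ge(1-o(1))\,e\,d\,n\ln R.$$

*Suppose further that $N\le(1+\varepsilon)\,e\,d\,n\ln R$ for a fixed $\varepsilon\in(0,1]$. Divide $[0,T)$ into windows $J$ of width $w$. Let $m(J)$ count the modules with level in $J$, and let $m_{\rm out}$ count those in no window. For large $T$,*

$$\sum_i(\ln b_i-1)^2\le6\varepsilon\,nT,\qquad m_{\rm out}+\sum_J|m(J)-nw|\le7\sqrt\varepsilon\,nT. \tag{3}$$

*If the modules with level in $[0,T)$ are listed by decreasing period, then for every $j$*

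$$\Big|\ln\frac1{\lambda_j}-\frac jn\Big|\le8\sqrt\varepsilon\,\ln R. \tag{4}$$

So in a nearly minimal code, most modules have fields covering about $1/e$ of the unit cell, and most windows contain about $n$ modules per $e$-fold of scale. The periods follow $\lambda_j\approx(\sqrt[n]{e})^{-j}$ in the sense of (4). The proof is in Supplementary Sec. 5.

The bound on $N$ is approached. Take $\eta\ge1/B$, field modules with $b_i=e$, and periods $\lambda_j=r^{-j}$ with $1<r<\sqrt[n]{e}$. Theorem 2(i) applies with $w_0=\ln r$. It gives a polynomial readout, and a narrowband readout with $\beta=O(\ln\ln R)$, using $N=(1+o(1))\,e\,d\ln R/\ln r$ neurons.

By Theorem 2(ii), $\lceil(1+\varepsilon)nT\rceil$ such modules of one nominal period are equally economical when the readout is unrestricted. It is tractability that selects the progression.

### Limits on range and on mean-square error

Residue codes promise a range far beyond the largest period. A tractable readout cannot extract even the coarsest description of position on that range.

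**Theorem 4.** *Suppose that the readout is tractable at width $w$ and that every nominal period is at most $e^{-w}$. Then the first coordinates of $\hat X$ and $X$ lie on the same side of $1/2$ with probability at most $1/2+o(1)$.*

This holds however informative the modules are, within the limit (1). For example, let $\eta\ge1/B$ and assume LWE. Then a polynomial readout cannot extend the range beyond the largest period by a factor $\exp((\ln R)^\gamma)$, for any $\gamma>0$.

Fine modules are also unable to repair a chance failure of coarse ones. This matters when resolution is measured by mean-square error.

**Theorem 5.** *Suppose that, at every phase, module $i$ gives a fixed "silent" response with probability at least $e^{-fN_i}$, where $f>0$ is constant. If a readout tractable at a width $w=o(T)$ has $\mathbb E|\hat X-X|^2\le R^{-2}$, then*

$$N\ge(1-o(1))\,\frac{(\ln R)^2}{fw}.$$

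The hypothesis holds for independent Poisson cells with mean spike count at most $f$. Equation (2) is not needed here. The theorem gives $N/\ln R\to\infty$, so error cannot fall exponentially with $N$. For polynomial readouts with $\eta\ge1/B$, it gives $N\ge(\ln R)^{2-o(1)}$ under LWE.

### Comparison to experiment

The theorems are asymptotic, and a rodent has perhaps ten modules, so the comparison can only be suggestive. In the plane, Theorem 3 selects a mean scale ratio of $\sqrt e\approx1.65$. The measured ratios compiled in [4] are $1.64\pm0.09$ [2] and $1.42\pm0.17$ [3].

A round field covering $1/e$ of a triangular unit cell has a period-to-diameter ratio of $(\pi e/2\sqrt3)^{1/2}\approx1.57$. The value derived in [4] from recordings in mice [19] is $1.63$.

The results also bear on an experiment proposed in [8]. There, two uses of a residue code were distinguished: labelling places, and homing over distances much larger than any period. Theorem 4 leaves the first use intact and argues against the second. Theorem 1 further suggests that losing a band of modules should impair localization at that scale, even when the finer modules still identify the position in principle.

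## Discussion

We have derived the hierarchy that the economy argument of [4] takes as its starting point. Information theory prevents coarse modules from supplying fine digits of position. Limits on communication or computation prevent fine modules from supplying coarse digits. Each range of scales must then be served separately, and the cheapest way to serve it is with modules that carry one nat each.

The conclusion has definite limits.

- Theorem 3 fixes the density of periods on a logarithmic axis, but not each adjacent ratio. Theorem 2(i) shows that local rearrangements are harmless.
- The triangular lattice is not selected at leading order, since Theorem 2 holds for every lattice shape.
- We do not cover a readout that both knows all the wave vectors and is allowed superpolynomial work, even if that work is done once in advance.
- Our perturbations are independent across modules and include a slight shear of each lattice. In dimensions above one, we have not treated perturbations of the period alone.

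Some imprecision is essential. In one dimension, exact frequencies $R$ and $R+2^j$, with $2^j\le R$, all lie within a factor of two. Their phase differences nevertheless form an ordinary binary code, which is easy to read at low noise. Theorem 1 says that such constructions need tuning to a precision that is a power of $1/R$. This gives a rigorous form to the suggestion in [4] that developmental constraints favor a geometric progression over a residue code.

## References

1. T. Hafting, M. Fyhn, S. Molden, M.-B. Moser, E. I. Moser, *Nature* **436**, 801 (2005).
2. C. Barry, R. Hayman, N. Burgess, K. J. Jeffery, *Nat. Neurosci.* **10**, 682 (2007).
3. H. Stensola et al., *Nature* **492**, 72 (2012).
4. X.-X. Wei, J. Prentice, V. Balasubramanian, arXiv:1304.0031 (2013); *eLife* **4**, e08362 (2015).
5. A. Mathis, A. V. M. Herz, M. Stemmler, *Neural Comput.* **24**, 2280 (2012).
6. M. Stemmler, A. Mathis, A. V. M. Herz, *Sci. Adv.* **1**, e1500816 (2015).
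7. N. Mosheiff, H. Agmon, A. Moriel, Y. Burak, *PLoS Comput. Biol.* **13**, e1005597 (2017).
8. Y. Burak, T. Brookings, I. Fiete, arXiv:q-bio/0606005 (2006).
9. I. R. Fiete, Y. Burak, T. Brookings, *J. Neurosci.* **28**, 6858 (2008).
10. S. Sreenivasan, I. Fiete, *Nat. Neurosci.* **14**, 1330 (2011).
11. L. Vágó, B. B. Ujfalussy, *PLoS Comput. Biol.* **14**, e1005922 (2018).
12. D. Boneh, R. Venkatesan, Hardness of computing the most significant bits of secret keys in Diffie–Hellman and related schemes, *CRYPTO* (1996).
13. O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *J. ACM* **56**, 34 (2009).
14. Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé, Classical hardness of learning with errors, *STOC* (2013).
15. S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan, Robustness of the learning with errors assumption, *ICS* (2010).
16. Z. Brakerski, N. Döttling, Hardness of LWE on general entropic distributions, *EUROCRYPT* (2020).
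17. J. Steinhardt, G. Valiant, S. Wager, Memory, communication, and statistical queries, *COLT* (2016).
18. R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968).
19. L. M. Giocomo et al., *Cell* **147**, 1159 (2011).

# Supplementary materials

Throughout, $T$ is large. Implied constants may depend on $n$, $K$ and $\varepsilon$, and in Sec. 4 on the list of response laws. By *the code* we mean all the random variables used to construct the $A_i$ and $\phi_i$.

## 1. Impostor frequencies

Fix $\varepsilon\in(0,1/4]$. Put $Q=B^5$ and choose a prime $q\in[Q^{1/\varepsilon},2Q^{1/\varepsilon}]$, so that $\ln q=O(\ln T)$. In Sec. 3 we will choose a step $h\in[e^{-T},1]$ and an integer $D$ with $D\ln q=(1-o(1))w$. Set $k=\lfloor\varepsilon D\rfloor$. Then

$$k\to\infty,\qquad k\le D\le B,\qquad k\ln q=(\varepsilon-o(1))w.$$

Call module $i$ *fine* if $h\eta/\lambda_i\ge B^3$. Index the entries of the matrices $hA_i$ of all fine modules by $\nu$, and denote them by $y_\nu$. There are at most $n^2B$ entries. They are independent, and each is uniform on an interval of length at least $B^3$.

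Shrink each interval to its largest subinterval with integer endpoints. This changes the joint law by at most $2n^2B^{-2}$ in total variation. We can now write

$$y_\nu=z_\nu+\sum_{j=1}^Da_{\nu j}q^{-j}+U_\nu q^{-D}. \tag{5}$$

Here $z_\nu$ is an integer, $a_{\nu j}$ is uniform on $\{0,\dots,q-1\}$, $U_\nu$ is uniform on $[0,1)$, and all are independent. We call this the *true ensemble*.

The *impostor ensemble* differs only in its digits:

$$a_{\nu j}=\langle p_\nu,c_j\rangle+\xi_{\nu j}\pmod q. \tag{6}$$

The vectors $p_\nu,c_j$ are uniform in $\mathbb Z_q^k$, each $\xi_{\nu j}$ is a rounded centered Gaussian of variance $k$, and all are independent.

For an integer $\sigma=\sum_{j=1}^D\sigma_jq^{j-1}$ with $0\le\sigma_j<q$, define the *fingerprint*

$$F(\sigma)=\Big(\sum_j\sigma_jc_j\bmod q;\ \ \lfloor Q\sigma_1/q\rfloor,\dots,\lfloor Q\sigma_D/q\rfloor\Big).$$

It takes at most $q^kQ^D\le q^{2\varepsilon D}$ values. For $s\in\{0,\dots,q^D-1\}^n$, apply $F$ to each coordinate. Let $s^*$ be the lexicographically first vector with the same fingerprint as $s$.

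**Lemma 1.** *Let $X=x_0+hs$, with $(x_0,s)$ independent of the code. In the impostor ensemble, drawing the responses of the fine modules at $x_0+hs^*$ instead of at $X$ changes the joint law of all variables by $o(1)$ in total variation.*

*Proof.* Since $k\le B$, we have $\Pr(|\xi_{\nu j}|>B)\le2e^{-B/2}$. We may therefore assume that all $|\xi_{\nu j}|\le B$.

By (5), the fractional part of $q^{j-1}y_\nu$ is $(a_{\nu j}+\rho_{\nu j})/q$ with $0\le\rho_{\nu j}<1$. Using (6),

$$y_\nu\sigma\equiv\frac1q\Big\langle p_\nu,\sum_j\sigma_jc_j\Big\rangle+\sum_j\frac{\sigma_j}q\,(\xi_{\nu j}+\rho_{\nu j})\pmod1.$$

Suppose that $F(\sigma)=F(\sigma')$. Then the first terms for $\sigma$ and $\sigma'$ agree modulo 1, and $|\sigma_j-\sigma_j'|/q<1/Q$ for all $j$. So $y_\nu(\sigma-\sigma')$ is within $D(B+1)/Q\le2B^{-3}$ of an integer.

It follows that the phases of a fine module at $X$ and at $x_0+hs^*$ differ by at most $2nB^{-3}$. This difference does not depend on $\phi_i$. Averaging over $\phi_i$ and applying (1), we change the law by at most $2nB^{-2}$ for each module. The total is at most $2n/B$. ∎

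## 2. Tractable readouts cannot detect the impostors

**Lemma 2.** *Let $X$ be independent of the code, and let "success" mean that $\hat X$ lies in a product of intervals determined by $X$. If the readout is tractable at width $w$, its success probabilities in the two ensembles differ by $o(1)$.*

### 2.1 Narrowband readouts

Fix $X$ and the random choices of the readout. A transcript $\pi$ is a complete list of answers. It determines the questions and the output.

Each fine module has a block of $n^2D$ digits in (5). Let $g_{i\pi}\in[0,1]$ be the probability, given this block, that module $i$ would give the answers attributed to it in $\pi$. For a module that is not fine, $g_{i\pi}$ is a constant.

In the true ensemble the modules are independent, so

$$P(\pi)=\prod_i\mu_{i\pi},\qquad \mu_{i\pi}=\mathbb E\,g_{i\pi}.$$

In the impostor ensemble they are independent given $c=(c_1,\dots,c_D)$. Hence $P_c(\pi)=\prod_i\mu^c_{i\pi}$, where $\mu^c_{i\pi}$ is the conditional mean of $g_{i\pi}$.

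Take two copies of one impostor block, independent given $c$. They involve $2n^2$ vectors $p_\nu$. These are linearly independent except with probability at most $\delta^2:=q^{2n^2-k}$. When they are linearly independent, averaging over $c$ makes the two blocks independent and uniform. Evaluating $g_{i\pi}-\mu_{i\pi}$ on both copies and taking the mean of the product gives

$$\mathbb E_c(\mu^c_{i\pi}-\mu_{i\pi})^2\le\delta^2.$$

For nonnegative numbers $\alpha_i$ we have $(1-\prod_i\alpha_i)_+\le\sum_i|1-\alpha_i|$. Summing over transcripts with $P(\pi)>0$,

$$\mathbb E_c\,d_{\rm TV}(P,P_c)=\mathbb E_c\sum_\pi P(\pi)\Big(1-\prod_i\frac{\mu^c_{i\pi}}{\mu_{i\pi}}\Big)_+\le\delta\sum_i\sum_\pi\prod_{l\ne i}\mu_{l\pi}.$$

The inner sum is at most the expected number of transcripts compatible with the data of all modules other than $i$. Once those data are fixed, the conversation branches only at the answers of module $i$. The inner sum is therefore at most $2^\beta$.

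The whole expression is at most $B\,2^\beta q^{n^2-k/2}$. This tends to zero, because $k\ln q=(\varepsilon-o(1))w$ while $\beta$, $\ln B$ and $\ln q$ are $o(w)$.

### 2.2 Polynomial readouts

We first express the experiment as a small circuit whose input is the array $(a_{\nu j})$.

Divide the phase torus into cubes of side $B^{-3}$. For each module and each cube, choose a uniform point in the cube and draw a response at that point. Store in a table the bits of this response that the readout would read. Replace $Y_i$ by the table entry for the cube containing $\theta_i(X)$.

The phase $\theta_i(X)$ is uniform. By (1), the replacement therefore changes the law by at most

$$B^{3n}\int_{|t|\le B^{-3}}B|t|\,dt\le2^nB^{-2}$$

for each module, and by $o(1)$ in total.

Let $\omega$ consist of $X$, the offsets, the $z_\nu$ and $U_\nu$, the matrices of the modules that are not fine, the tables, and the random choices of the readout. In both ensembles $\omega$ has the same law and is independent of the array.

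For fixed $\omega$, the entries of the $A_i$ and the phases before reduction modulo 1 are affine functions of the array. Their coefficients have size at most $\exp(T^{O(1)})$. A polynomial-size circuit with built-in constants computes them to any prescribed polynomial number of binary places. It can then consult the tables, run the readout, and test for success.

Rounding matters only if a phase is very close to a face of a cube, or an entry of a fine $A_i$ is very close to a point where one of the digits being read changes. With sufficient polynomial precision, this has probability $o(1)$ in both ensembles. Indeed, each phase is uniform. Each such entry is uniform on an interval of length at least one, provided in the impostor ensemble that $p_\nu\ne0$. Some $p_\nu$ vanishes with probability at most $n^2Bq^{-k}=o(1)$.

Suppose that the two success probabilities differed by a constant along a sequence $T\to\infty$. Fixing a suitable $\omega$ would give circuits of size $T^{O(1)}$ that distinguish the uniform array from (6) with constant advantage.

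Consider the intermediate arrays whose first $j$ columns follow (6) and whose other columns are uniform. Some consecutive pair is distinguished with advantage $\Omega(1/D)$. Given a list of pairs $(p_\nu,a_\nu)$, we can put the $a_\nu$ in column $j$, build the earlier columns from the $p_\nu$ using our own secrets and errors, and fill the later columns uniformly. After fixing this extra randomness, we have a circuit that distinguishes LWE pairs from uniform pairs with advantage $\Omega(1/D)$.

Since $w\ge T^\gamma$, we have $k\ge T^{\gamma/2}$. Thus $q$, $D$, the number of pairs and the circuit size are all polynomial in $k$, and $q\ge k$. This contradicts the LWE assumption and completes the proof of Lemma 2. ∎

## 3. Limits on tractable readout

### 3.1 Proof of Theorem 1

It suffices to treat an arbitrary sequence of windows $J=[v,v+w)$, one for each $T$. We may assume that $C(J)\le nw$.

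Put $h=B^3e^{-v-w}/\eta$. The fine modules are then exactly those with $u_i\ge v+w$. Let $D$ be the largest integer with $hq^D\le e^{-v}B^{-4}$. Since $w/\ln(T/\eta)\to\infty$, we have $h\in[e^{-T},1]$ and

$$D\ln q=w-O(\ln(T/\eta))=(1-o(1))w,$$

as required in Sec. 1.

We make four changes to the experiment. Each alters the success probability by $o(1)$.

1. Take $X=x_0+hs$, with $x_0$ uniform in $[0,1]^n$ and $s$ independent and uniform in $\{0,\dots,q^D-1\}^n$. The law of $X$ changes by at most $nhq^D\le nB^{-4}$.
2. Pass to the impostor ensemble, by Lemma 2.
3. Draw the responses of the fine modules at $x_0+hs^*$, by Lemma 1.
4. Draw the responses of the modules with $u_i<v$ at $x_0$. Their phases move by at most $n(B+1)e^vhq^D\le2nB^{-3}$, so by (1) the law changes by at most $2n/B$.

Let $Z$ consist of $x_0$, the code and the random choices of the readout. It is independent of $s$. Let $Y$ denote all responses, and $Y_J$ those of the modules in the window.

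Given $Z$, the responses outside the window are generated from $F(s)$ and independent noise. Therefore

$$I(s;Y\,|\,Z)\le I(s;Y_J,F(s)\,|\,Z)\le I(s;Y_J\,|\,Z)+2\varepsilon nD\ln q.$$

Write $\overline W_i=\int W_i(\cdot\,|\,\theta)\,d\theta$. Mutual information is at most the mean relative entropy to any fixed reference law. Taking the reference $\prod_{u_i\in J}\overline W_i$, and using that each phase is uniform, we get

$$I(s;Y_J\,|\,Z)\le\sum_{u_i\in J}\mathbb E\,D_{\rm KL}\big(W_i(\cdot\,|\,\theta_i(X))\,\big\|\,\overline W_i\big)=C(J).$$

Because $e^{-v-w}<h/2$, a successful estimate together with $x_0$ determines $s$. Fano's inequality gives

$$\Pr(\text{success})\cdot nD\ln q\le C(J)+2\varepsilon nD\ln q+\ln2.$$

The original success probability is thus at most $C(J)/(nw)+2\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 3.2 Proof of Theorem 4

Take $\varepsilon=1/4$. Let $D$ be the largest integer for which $h=1/(2q^{D-1})$ satisfies $h\eta e^w\ge B^3$. Then every module is fine, $h\in[e^{-T},1]$, and $D\ln q=(1-o(1))w$.

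Write $X=x_0+hs$, with $x_0$ uniform in $[0,h)^n$ and $s$ uniform in $\{0,\dots,2q^{D-1}-1\}^n$. Let $\sigma$ be the first coordinate of $s$. Its top digit $\sigma_D$ is a fair bit, and it records the side of $1/2$ on which the animal lies.

By Lemmas 2 and 1, we may assume that the responses depend on $s$ only through $F(s)$. The other coordinates of $s$ are independent of $\sigma$. It is therefore enough to show that $F(\sigma)$ is asymptotically independent of $\sigma_D$, given the code.

We have $\lfloor Q\sigma_D/q\rfloor=0$. Condition on $\lfloor Q\sigma_j/q\rfloor$ for all $j<D$. The vector $(\sigma_j)_{j<D}$ is then independent of $\sigma_D$ and uniform on a set of size

$$L\ge\lfloor q/Q\rfloor^{D-1}\ge q^{(D-1)/2}.$$

Over the choice of $c$, two distinct vectors give the same value of $V=\sum_{j<D}\sigma_jc_j\bmod q$ with probability $q^{-k}$. The mean collision probability of $V$ is thus at most $q^{-k}+1/L$.

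By Cauchy–Schwarz, the mean total variation distance of $V$ from uniform is at most $\frac12(q^k/L)^{1/2}$. This is the usual leftover hash estimate, and it tends to zero because $k\le D/4$. So $V+\sigma_Dc_D$ is asymptotically uniform for either value of $\sigma_D$. No rule can guess $\sigma_D$ with probability above $1/2+o(1)$. ∎

### 3.3 Proof of Theorem 5

For a window $J=[v,v+w)$, let $N(J)$ be the number of cells in its modules. Consider the design in which those modules are always silent. It satisfies (1), and its capacity in $J$ is zero.

By Theorem 1, the given readout applied to this design errs by more than $e^{-v-w}$ with probability at least $1/2$. For large $T$ this holds for every $J$. Otherwise we could choose an offending window for each of infinitely many $T$ and contradict that theorem.

The joint law in the original design dominates $e^{-fN(J)}$ times the joint law in the silenced design. Hence

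$$e^{-2T}\ge\tfrac12e^{-fN(J)}e^{-2(v+w)},\qquad\text{or}\qquad fN(J)\ge2(T-v-w)-\ln2.$$

Summing over $v=0,w,\dots,T-w$ gives $fN\ge T^2/w-T-(T/w)\ln2=(1-o(1))T^2/w$. ∎

## 4. Readouts that attain the limit

### 4.1 Searching one range of scales

Assume the hypotheses of Theorem 2, and discard modules of zero capacity. Divide the phase torus into dyadic cubes of a fixed size, and truncate responses to a fixed number of bits. Make these choices so that, for each law on the list, the cube and the truncated response have mutual information at least $(1-\varepsilon/8)C_i$. This is possible because mutual information converges along refining partitions that generate the underlying $\sigma$-algebras.

For a candidate position $z$, let $\Lambda_i(z)$ be the probability of the observed truncated response given the cube containing $\theta_i(z)$, divided by its unconditional probability. For any observed response, this ratio has mean 1 over a uniform candidate phase. For a set $S$ of modules, the *score* of $z$ is $\sum_{i\in S}\ln\Lambda_i(z)$. Write $C(S)=\sum_{i\in S}C_i$.

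**Lemma 3.** *There is a constant $K_0$ with the following property. Let the modules in $S$ have nominal periods in $[\lambda,\lambda']$, let $\lambda\le\Delta$, and suppose that*

$$C(S)\ge(1+\varepsilon)\,n\ln(\Delta/\lambda)+K_0\ln T.$$

*Let $\Gamma=\lambda B^{-5}\mathbb Z^n$. For each true position $x$, with probability $1-O(T^{-2})$, the point of $\Gamma$ nearest to $x$ outscores by at least 3 every $z\in\Gamma$ with $B^4\lambda'<|z-x|\le3\Delta$.*

*Proof.* Put $\tau=(1-\varepsilon/3)C(S)$.

The variables $\ln\Lambda_i(x)$ are independent, take finitely many values, and have means at least $(1-\varepsilon/8)C_i$. Since the list of laws is finite, there is a fixed $\zeta>0$ with

$$\mathbb E\,\Lambda_i(x)^{-\zeta}\le e^{-\zeta(1-\varepsilon/4)C_i}$$

for all $i$. By Markov's inequality, the score of $x$ is below $\tau$ with probability at most $e^{-\zeta\varepsilon C(S)/12}$. This is at most $T^{-2}$ for large $K_0$.

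Moving from $x$ to the nearest point of $\Gamma$ changes each phase by at most $n(B+1)B^{-5}$. The phases are uniform, so with probability $1-O(B^{-3})$ none changes cube, and the score is unchanged.

Now let $|z-x|>B^4\lambda'$. The coordinates of $A_i(z-x)$ are independent. Each contains an independent summand that is uniform on an interval of length at least $\eta B^4\ge B^3$. Modulo $\mathbb Z^n$, this vector therefore has density at most $(1+B^{-3})^n$. It is also independent of $(\theta_i(x),Y_i)$, because $\phi_i$ is uniform. Thus

$$\mathbb E\prod_{i\in S}\Lambda_i(z)\le(1+B^{-3})^{nB}\le2.$$

The score of $z$ consequently exceeds $\tau-3$ with probability at most $2e^{3-\tau}$.

There are at most $(7\Delta B^5/\lambda)^n$ such points $z$. Also $\tau\ge n\ln(\Delta/\lambda)+\frac23K_0\ln T$, since $(1-\varepsilon/3)(1+\varepsilon)\ge1$. A union bound finishes the proof when $K_0$ is large. ∎

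### 4.2 Proof of Theorem 2

For part (i), put $\ell=w_0+\ln B$ and let $H$ be a large constant. We work in stages $v=0,\ell,2\ell,\dots<T$. At the start of stage $v$ we hold an estimate $\hat x$ within $\Delta=e^{-v}$ of $x$. Initially any point of the environment will do.

Use the modules with levels in $[v+5\ell,v+H\ell)$, and set $\lambda=e^{-v-H\ell}$ and $\lambda'=e^{-v-5\ell}$. If $K_1$ is large in terms of $H$, their capacity is at least $(1+\varepsilon)n(H-6)\ell$. For large $H$, this meets the hypothesis of Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$.

Among the points of $\Gamma$ within $2\Delta$ of $\hat x$, choose one of highest score, computing scores to within 1. These points include the one nearest to $x$, and all lie within $3\Delta$ of $x$. On the event in Lemma 3, the new estimate is within $B^4\lambda'\le e^{-v-\ell}$ of $x$.

That event is defined without reference to $\hat x$. We may therefore take a union bound over the stages, which gives a failure probability of $O(1/T)$.

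Each stage has $e^{O(\ell)}$ candidates. A participating module sends its truncated response, together with $\theta_i(\hat x)$ and $\lambda_iA_i$ to $O(\ell)$ binary digits. These determine its phase at every candidate to within $e^{-K_2\ell}$, for any desired constant $K_2$.

The exact phases at the $e^{O(\ell)}$ points of $\Gamma$ within $3\Delta$ of $x$ are uniform. For large $K_2$, with probability $1-O(T^{-2})$, none is close enough to a face of a cube for this error to matter.

Each module takes part in at most $H$ stages, so $\beta=O(\ell)$. The same arithmetic can be done by a circuit of size $e^{O(\ell)}$. This proves (i).

For part (ii), perform one such stage with all the modules, taking $\Delta=1$ and $\lambda=\lambda'=B^{-4}/R$. Here $\ln(\Delta/\lambda)=T+O(\ln T)$, so Lemma 3 again applies with $\varepsilon/2$. The error is at most $B^4\lambda'=1/R$. There are $e^{O(T)}$ candidates, so $O(T)$ bits from each module suffice. ∎

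## 5. Minimizing the number of neurons

We prove Theorem 3. By Theorem 1, each of the $T/w$ windows has $C(J)\ge(1-o(1))nw$, uniformly in $J$. Hence $\sum_iC_i\ge(1-o(1))nT$.

On $[0,\infty)$ the second derivative of the exponential is at least 1. Expanding about 1 gives $e^C\ge eC+\frac12(C-1)^2$ for $C\ge0$. By (2),

$$\frac Nd\ge e\sum_iC_i+\frac12\sum_i(C_i-1)^2. \tag{7}$$

This proves the lower bound on $N$.

Now suppose that $N\le(1+\varepsilon)ednT$. Then (7) yields

$$\sum_iC_i\le(1+\varepsilon)nT,\qquad\sum_i(C_i-1)^2\le2e(\varepsilon+o(1))\,nT.$$

Since $2e<6$ and $C_i=\ln b_i$, the first inequality in (3) follows.

Next, $m\le N/d\le2enT$. Cauchy–Schwarz therefore gives

$$\sum_i|C_i-1|\le(2e\sqrt\varepsilon+o(1))\,nT.$$

Let $C_{\rm out}$ be the capacity of the modules in no window. The total capacity exceeds $nT$ by at most $\varepsilon nT$, and no window falls short of $nw$ by more than $o(w)$. Thus

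$$C_{\rm out}+\sum_J|C(J)-nw|\le(\varepsilon+o(1))\,nT.$$

Replacing each $C_i$ by 1 changes the left side by at most $\sum_i|C_i-1|$. Because $\varepsilon+2e\sqrt\varepsilon<7\sqrt\varepsilon$, we obtain the second inequality in (3).

Finally, suppose that the $j$th module has level $u_j\in[lw,(l+1)w)$. Then $j$ lies between the number of modules in the first $l$ windows and the number in the first $l+1$. By (3),

$$lnw-7\sqrt\varepsilon\,nT\le j\le(l+1)nw+7\sqrt\varepsilon\,nT,$$

where $lnw$ denotes the product $l\cdot n\cdot w$. Hence $|u_j-j/n|\le7\sqrt\varepsilon\,T+w\le8\sqrt\varepsilon\,T$ for large $T$. This is (4). ∎
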